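# Offline Learning in General-Sum Markov Games with Only Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process can be learned from exploratory offline data if the function class contains the optimal Q-function. Existing model-free guarantees for general-sum Markov games require much more: realizability and Bellman completeness for a whole class of policies. We show that realizability of a single target is enough, provided that the target is chosen correctly. The Q-functions of an equilibrium do not suffice, even with two players, a unique subgame-perfect equilibrium, full coverage and only two candidate functions. The players' minimax Q-functions do suffice under full coverage, and yield a correlated equilibrium at rate $n^{-1/2}$. Our main result treats data whose actions cover only one equilibrium and its unilateral deviations. There, realizability of the *mediator's* value function gives sample complexity polynomial in the number of players and independent of the number of states. It needs neither completeness nor a policy class, and it recovers a nearly optimal covered equilibrium for every choice of welfare weights. Keeping only finitely many prescribed components of this function makes learning impossible again.

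## 1 Introduction

Offline reinforcement learning (RL) in large state spaces relies on a function class $\mathcal F$, and a basic question is what must be assumed about it. *Realizability* asks that $\mathcal F$ contain one target function. *Bellman completeness* asks that $\mathcal F$ be closed under Bellman backups, a property that can be lost by enlarging the class. Chen and Jiang (2019) asked whether realizability of $Q^\star$ suffices in Markov decision processes (MDPs). It does when the data cover every transition distribution (Xie and Jiang, 2021), and it does not under ordinary concentrability (Foster et al., 2022).

For general-sum Markov games, Zhang, Bai and Jiang (2023) gave the first offline guarantees with general function approximation. They fix a policy class and assume realizability and completeness for every candidate policy and every deviation considered. It is unclear what a weaker assumption should even say. Equilibria are not unique and equilibrium backups are not contractions, so there is no obvious counterpart of $Q^\star$. This leads to our question:

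> *Can an equilibrium of a general-sum Markov game be learned offline from realizability alone, and which function has to be realizable?*

The table gives our answers for correlated equilibria (CE). Every entry assumes the state coverage condition of Xie and Jiang (2021). "Impossible" means that no sample bound independent of the number of states exists.

| Realizable target | Full action coverage | Unilateral action coverage |
|---|---|---|
| Equilibrium values | impossible (Theorem 5) | impossible (Theorem 5) |
| Threat (minimax) values | rate $n^{-1/2}$ (Theorem 2) | impossible (Theorem 7) |
| Mediator's value | rate $n^{-1/4}$ (Theorem 3) | rate $n^{-1/4}$ (Theorem 3) |

**Equilibrium values are the wrong target.** Their realizability suffices in MDPs and two-player zero-sum games. In two-player general-sum games it does not even yield a coarse correlated equilibrium (CCE).

**Threat values suffice under full coverage.** It is enough to represent what each player can secure against all the others. The output uses correlation and memory, and both are necessary (Proposition 6). Under this assumption CE is learnable and Nash equilibrium is not.

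**Unilateral coverage and equilibrium selection.** Our main theorem uses the value function of a mediator who does not know which player, if any, is disobedient. Under full coverage, this function reduces to the usual $Q^\star$ in MDPs and zero-sum games. The main technical step turns an approximation of it into an equilibrium without a transition model.

**The whole function is needed.** The mediator's value depends on a weight vector. Realizing it at exponentially many prescribed weights can still leave an inverse-polynomial gap.

### 1.1 Related Work

**Offline RL.** Our selection step is a variant of the pairwise tournament of Xie and Jiang (2021). Zhan et al. (2022) avoid completeness by also modeling density ratios. Liu, Snyder and Wei (2026) study $Q^\star$-approximation under partial coverage. Our lower bounds hide random bits in states that are rarely sampled twice, as do Foster et al. (2022), but they hold under coverage conditions that make MDPs learnable.

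**Offline Markov games.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). Cui and Du (2022b) treat tabular general-sum games. Recent work studies KL-regularized objectives (Chen et al., 2026; Chen and Zhang, 2026). We know of no earlier offline guarantee for general-sum Markov games that assumes only one realizable value target.

**Dynamic programming for equilibria.** Zinkevich et al. (2005) showed that Q-values need not determine a stationary equilibrium. The trigger policy in Theorem 2 follows Solan and Vieille (2002). Viewing CE as a zero-sum game against a deviator goes back to Hart and Schmeidler (1989). Sets of continuation values were developed by Abreu et al. (1990), and Gan and Majumdar (2025) use them to compute optimal CE. Related recursions over weights or beliefs appear in Marcet and Marimon (2019) and Horák et al. (2023). Our mediator operator combines these ideas, all of which assume a known model.

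## 2 Preliminaries

**Notation.** We write $\Delta(X)$ for the distributions on $X$ and $[m]=\{1,\dots,m\}$. Inequalities between vectors or measures are coordinatewise. Ties are broken by fixed measurable rules.

### 2.1 Multi-player general-sum Markov games

There are $m$ players, a finite state space $\mathcal S$, and finite action sets that may depend on the state. The joint action set is $\mathcal A$, the transition kernel is $P$, the initial distribution is $d_0$, and the discount is $\gamma\in[0,1)$. Rewards are random vectors in $[0,1]^m$ with mean $r(s,a)$. All returns are multiplied by $1-\gamma$, so they lie in $[0,1]$.

**Policies.** A policy is run by a mediator. In round $t$ it may draw a public signal, and then chooses $p_t\in\Delta(\mathcal A)$ from the public history. It draws $a_t\sim p_t$ and tells player $i$ only $a_{t,i}$. The players take a joint action $b_t$, after which $a_t$ and $b_t$ become public.

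A policy is *stationary* if $p_t$ depends only on $s_t$. It is a *product policy* if the players randomize independently given the past states and played actions.

**Equilibria.** Let $V_i^\pi$ be player $i$'s return when everyone obeys. Let $V_i^{\dagger,\pi}$ be her best return when she alone may disobey, using any history-dependent rule. Define
$$\mathrm{Gap}_i(\pi)=V_i^{\dagger,\pi}-V_i^\pi\ge0,\qquad \mathrm{Gap}(\pi)=\max_i\mathrm{Gap}_i(\pi).$$
A policy with gap zero is a CE, and a product policy with gap zero is a Nash equilibrium. The CCE gap is the positive part of the best gain from a rule that ignores recommendations. It is at most $\mathrm{Gap}(\pi)$.

### 2.2 Offline learning

The dataset has $n$ independent tuples $(s,a,\mathbf r,s')$. The pair $(s,a)$ has law $d_D=d_S\times d_A$, and $(\mathbf r,s')$ is generated by the game.

**Assumption 1 (State coverage).** For all $s,a,s'$, we have $d_0(s')\le C_Sd_S(s')$ and $P(s'|s,a)\le C_Sd_S(s')$.

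**Assumption 2 (Unilateral action coverage).** For every $s$, the learner knows the set
$$\mathcal P(s)=\{p\in\Delta(\mathcal A):\ p_{-i}(a_{-i})\le C_A\,d_A(a|s)\ \text{ for all }i,a\},$$
and this set is nonempty.

A policy is *covered* if $p_t\in\mathcal P(s_t)$ after every history. For a stationary policy, this says that all its unilateral deviations have action importance weights at most $C_A$. The sets $\mathcal P(s)$ are known when $d_A$ is, as in Section 5 of Zhang et al. (2023).

The constant $C_A$ need not be exponential in $m$. Suppose that each player has at most $A$ actions, and that in the data one random player acts uniformly while the rest follow $\pi$. Then $\pi$ is covered with $C_A=mA$.

We say that coverage is *full* if $d_A(a|s)\ge1/C_A$ everywhere. Every policy is then covered.

**Error measure.** Let $C=C_SC_A$ and $\mathcal N=\{\nu\in\Delta(\mathcal S\times\mathcal A):\nu\le Cd_D\}$. Our value functions have a third argument $\theta$ in an index set $\Theta$. We use the seminorm
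$$\|f\|=\max_{\nu\in\mathcal N}\ \mathbb E_\nu\max_{\theta\in\Theta}|f(s,a,\theta)|.$$
Under a covered policy with at most one disobedient player, the law of $(s_t,b_t)$ belongs to $\mathcal N$ for every $t$. Indeed, $s_t$ has law at most $C_Sd_S$, and given the past, $b_t$ has law at most $C_Ad_A(\cdot|s_t)$.

## 3 Value Functions

Both of our targets are fixed points of an operator
$$(\mathcal Tf)(s,a,\theta)=(1-\gamma)\rho_\theta(r(s,a))+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V_f(s',\theta).$$
Here $f$, $V_f$ and $\rho_\theta$ take values in $[0,1]$, the map $\rho_\theta$ is affine, and $V_f(s,\cdot)$ is computed from $f(s,\cdot,\cdot)$.

**Threat values.** Take $\Theta=[m]$, $\rho_i(r)=r_i$ and
$$V_f(s,i)=\min_{p\in\Delta(\mathcal A_{-i})}\max_{b_i}\ \mathbb E_{a_{-i}\sim p}\,f(s,(b_i,a_{-i}),i).\tag{1}$$
The fixed point $Q^{\rm thr}$ lists the optimal Q-functions of $m$ zero-sum games, each between one player and all the others.

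**The mediator's value.** Let $J=\{0,1,\dots,m\}$. Index $0$ stands for obedience by everyone, and index $i$ for possible disobedience by player $i$. Define
$$\rho(r)=\Big(\tfrac1m\textstyle\sum_ir_i,\ 1-r_1,\dots,1-r_m\Big),\qquad u^\pi=\Big(\tfrac1m\sum_iV_i^\pi,\ 1-V_1^{\dagger,\pi},\dots,1-V_m^{\dagger,\pi}\Big).$$
Write $u^\pi(s)$ for this vector when play starts at $s$. Take $\Theta=\Lambda:=\Delta(J)$ and $\rho_\lambda(r)=\langle\lambda,\rho(r)\rangle$.

Let $\mathcal V$ be the set of functions $h(\lambda)=\max_{z\in Z}\langle\lambda,z\rangle$ on $\mathbb R_+^J$, where $Z\subseteq[0,1]^J$ is nonempty and compact. For $h\in\mathcal V$, its *promises* are
$$K(h)=\{z\in[0,1]^J:\ \langle\lambda,z\rangle\le h(\lambda)\text{ for all }\lambda\in\Lambda\}.$$
We consider functions with $f(s,a,\cdot)\in\mathcal V$ for all $(s,a)$. Any class can be projected pointwise onto $\mathcal V$, which at most doubles its approximation error.

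A *plan* for $f$ at $s$ consists of $p\in\mathcal P(s)$ and a promise $z(a,b)\in K(f(s,b,\cdot))$ for each recommended action $a$ and played action $b$. Let $\Phi_0$ contain only the identity, and let $\Phi_i$ contain all maps $a\mapsto(\phi(a_i),a_{-i})$. Set
$$G_j(p,z)=\min_{\phi\in\Phi_j}\mathbb E_{a\sim p}\,z_j(a,\phi(a)),\qquad V_f(s,\lambda)=\max_{\text{plans }(p,z)}\langle\lambda,G(p,z)\rangle.\tag{2}$$
We denote the resulting fixed point by $Q^{\rm med}$.

**Proposition 1.** *Suppose Assumption 1 holds. Consider (1) under full coverage, or (2) under Assumption 2. Then $\mathcal T$ has a unique fixed point, and for all $f,g,\theta$,*
$$\|\mathcal Tf-\mathcal Tg\|\le\gamma\|f-g\|,\qquad \mathbb E_{s\sim d_0}|V_f(s,\theta)-V_g(s,\theta)|\le\|f-g\|.$$
*Moreover, $V_{Q^{\rm med}}(s,\lambda)=\sup_{\pi\text{ covered}}\langle\lambda,u^\pi(s)\rangle$.*

Under full coverage, $Q^{\rm med}$ extends the familiar targets. In an MDP it equals $\lambda_0Q^\star+\lambda_1(1-Q^\star)$. In a two-player game with $r_1+r_2=1$ and minimax function $Q^\star$, it equals $\lambda_0/2+\lambda_1(1-Q^\star)+\lambda_2Q^\star$. Under partial coverage it also depends on the sets $\mathcal P(s)$.

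## 4 Information-Theoretic Results with Only Realizability

### 4.1 Algorithm

Let $Q$ be one of the two targets and let $\mathcal F$ be a finite class. Our only assumption on $\mathcal F$ is the following.

**Assumption 3 (Approximate realizability).** $\min_{f\in\mathcal F}\|f-Q\|\le\varepsilon_{\mathcal F}$.

For a failure probability $\delta$, put
$$\kappa=\sqrt{\frac{C\log(4(n+2)|\mathcal F|^2/\delta)}{n}},\qquad \varepsilon_n=\frac{19(\kappa+\varepsilon_{\mathcal F})}{1-\gamma}.$$
We first select a function by testing each candidate where it disagrees most with its rivals.

> **Algorithm 1: Tournament**
> 1. For $f,g\in\mathcal F$, let $e_{fg}(s,a)=\max_\theta|(f-g)(s,a,\theta)|$. Let $\theta_{fg}(s,a)$ attain the maximum, and let $\sigma_{fg}(s,a)$ be the sign of $f-g$ there.
> 2. For each tuple and each $\ell\in\{0,\dots,n+1\}$, set $\chi_{fg\ell}=\mathbf 1\{e_{fg}(s,a)\ge\ell/n\}$ and
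> $$X_{fg}=\sigma_{fg}\big[f(s,a,\theta_{fg})-(1-\gamma)\rho_{\theta_{fg}}(\mathbf r)-\gamma V_f(s',\theta_{fg})\big].$$
> 3. With $\widehat{\mathbb E}$ the sample mean, output a minimizer $\hat f$ of
> $$L(f)=\max_{g,\ell}\frac{\widehat{\mathbb E}[\chi_{fg\ell}X_{fg}]}{\widehat{\mathbb E}[\chi_{fg\ell}]+1/C}.$$

One transition gives a backup for every index $\theta$. The index can therefore depend on $(s,a)$, and no covering of $\Theta$ is needed.

**From threat values to a policy.** At state $s$, the *trigger policy* recommends a CE of the one-shot game in which player $i$ has payoff $\hat f(s,\cdot,i)$. Once a player $i$ disobeys, it forever recommends to the others the minimizer in (1) for $\hat f$, and to player $i$ a fixed action.

**From the mediator's value to a policy.** A promise is an average over next states. Planning methods use $P$ to split it into one promise per next state, but we cannot estimate $P$. Instead we pass the same weight vector to every next state. The resulting expected payoff vector is a subgradient of $\mathcal T\hat f$. Subgradients are unstable under approximation, so we perturb the weights at random, a standard smoothing device.

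> **Algorithm 2: Mediator policy $\hat\pi_\lambda$**
>
> Set $\lambda^0=\lambda$ and $\eta=\sqrt{\varepsilon_n/(m+1)}$. Let $U,U^0,U^1,\dots$ be independent and uniform on $[0,1]^J$. In round $t$:
> 1. Take a plan $(p,z)$ attaining $V_{\hat f}(s_t,\lambda^t)$. Recommend $a_t\sim p$ and observe $b_t$.
> 2. Choose $x^t\in\Lambda$ minimizing $\mathbb E_U\hat f(s_t,b_t,x+\eta U)-\langle x,z(a_t,b_t)\rangle$.
> 3. Set $\lambda^{t+1}=x^t+\eta U^t$.

This policy is covered, and its memory consists of $m+1$ numbers.

### 4.2 Theoretical guarantees

**Theorem 2 (Full coverage).** *Suppose coverage is full and Assumptions 1 and 3 hold with $Q=Q^{\rm thr}$. With probability at least $1-\delta$, the trigger policy has gap at most $4\varepsilon_n/(1-\gamma)$.*

With partial coverage, the one-shot game used by the trigger policy may have no covered CE. Our main theorem handles this case.

**Theorem 3 (Unilateral coverage).** *Suppose Assumptions 1–3 hold with $Q=Q^{\rm med}$. With probability at least $1-\delta$, for every $\lambda\in\Lambda$ and every covered policy $\pi$,*
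$$\langle\lambda,u^\pi-u^{\hat\pi_\lambda}\rangle\le\Delta_n:=\frac{10\sqrt{(m+1)\varepsilon_n}}{1-\gamma}.$$
*In particular, for $\lambda\propto(m,1,\dots,1)$,*
$$\sum_i\mathrm{Gap}_i(\hat\pi_\lambda)\le\inf_{\pi\text{ covered}}\sum_i\mathrm{Gap}_i(\pi)+2m\Delta_n.$$

**Corollary 4.** *In the setting of Theorem 3, suppose that some CE is covered.*

*(a) If $\varepsilon_{\mathcal F}=0$, an $\varepsilon$-CE is learned from*
$$n=\widetilde O\!\left(\frac{m^6\,C_SC_A\log(|\mathcal F|/\delta)}{(1-\gamma)^6\varepsilon^4}\right)\text{ samples.}$$

*(b) Let $\beta=\sqrt{m\Delta_n}\le1/2$. For any $\omega\in\Delta([m])$, take $\lambda\propto(m,1-\beta\omega_1,\dots,1-\beta\omega_m)$. On the event of Theorem 3, $\mathrm{Gap}(\hat\pi_\lambda)\le4\beta$, and every covered CE $\pi$ satisfies*
$$\sum_i\omega_iV_i^{\hat\pi_\lambda}\ge\sum_i\omega_iV_i^\pi-2\beta.$$

### 4.3 Comparison with completeness-based guarantees

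Relative to Zhang et al. (2023), Theorem 3 removes Bellman completeness, realizability for each candidate policy, and the policy class. It controls all history-dependent deviations, and it selects among equilibria.

In exchange, it has a slower rate, outputs a correlated policy with memory, and uses Assumption 1. That assumption cannot be weakened to ordinary concentrability, even for one player (Foster et al., 2022).

## 5 Lower Bounds

In this section $\gamma=1/2$, and $c>0$ is a universal constant. Each statement describes a family of games and a data distribution, both known to the learner. The conclusion is that every learner has the stated expected gap on some game in the family.

**Theorem 5 (Equilibrium values).** *For $N\ge400n^2$, there is a family of two-player games with $N+7$ states, at most two actions per player, $C_S=8$ and full coverage with $C_A=4$, such that:*

1. *Each game has a unique subgame-perfect equilibrium.*
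2. *That equilibrium, together with both players' Q-functions, is one of two known candidates.*
3. *The expected CCE gap is at least $c$, even for history-dependent outputs.*

In MDPs and two-player zero-sum games, equilibrium values coincide with threat values, so Theorem 2 applies to them. The obstruction in Theorem 5 is therefore absent from both settings.

**Proposition 6 (Correlation and memory are needed).** *For $N\ge2n$, there is a family of two-player games with $N+3$ states, $C_S=4$ and full coverage with $C_A=4$, all having the same $Q^{\rm thr}$. Learners that output product policies or stationary policies have expected gap at least $c$.*

The last result shows that the weight argument of $Q^{\rm med}$ cannot be replaced by a short prescribed list.

**Theorem 7 (Finitely many weights).** *Fix $m\ge3$, any $M\ge1$ weights in $\Lambda$, and $N\ge400n^2$. There is a family of $m$-player games with $N+5$ states satisfying Assumptions 1 and 2 with $C_S=6$ and $C_A=m+2$. In each game, one of four known candidates specifies all of the following exactly:*

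- *a covered subgame-perfect equilibrium and its Q-functions;*
- *the threat values $Q^{\rm thr}$;*
- *the function $Q^{\rm med}(\cdot,\cdot,\lambda)$ at each of the $M$ weights.*

*The expected gap is nevertheless at least $c\,m^{-4}M^{-1/(m-2)}$.*

For example, $2^{m-2}$ weights still leave a gap of order $m^{-4}$.

## 6 Discussion and Conclusion

**What should be modeled.** Equilibrium values can change sharply when one player is nearly indifferent, and the data may not reveal which of two candidates is correct. Threat values and the mediator's value are fixed points of contractions. This is what allows a tournament to identify them without completeness.

**Open problems.** We do not know whether the rate $n^{-1/4}$ is optimal. Our algorithms enumerate $\mathcal F$ and optimize over joint actions, so the guarantees are statistical only. It also remains open whether some natural value target makes Nash equilibria learnable from realizability alone.

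## Appendix A Proofs for Section 3

We prove Proposition 1, except for one inequality that is deferred to the end of Appendix B.3.

**Contraction.** Fix $s$ and let $e(b)=\max_\theta|(f-g)(s,b,\theta)|$. We claim that
$$|V_f(s,\theta)-V_g(s,\theta)|\le\max\{\mathbb E_{b\sim q}e(b):\ q\in\Delta(\mathcal A),\ q\le C_Ad_A(\cdot|s)\}.\tag{3}$$
For (1) under full coverage, the right side is $\max_be(b)$, and the claim is immediate.

For (2), let $z\in K(f(s,b,\cdot))$. By the minimax theorem,
$$\max_{z'\in K(g(s,b,\cdot))}\ \min_{\lambda\in\Lambda}\langle\lambda,z'-z\rangle=\min_{\lambda\in\Lambda}\big[g(s,b,\lambda)-\langle\lambda,z\rangle\big]\ge-e(b).$$
So every plan $(p,z)$ for $f$ yields a plan $(p,z')$ for $g$ with $z'(a,b)\ge z(a,b)-e(b)\mathbf 1$. This lowers $G_j$ by at most $\max_{\phi\in\Phi_j}\mathbb E_{a\sim p}e(\phi(a))$. Since $p\in\mathcal P(s)$, the law of $\phi(a)$ is at most $C_Ad_A(\cdot|s)$. Exchanging $f$ and $g$ gives (3).

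The set $\mathcal V$ is convex, by Minkowski averaging. It is closed under uniform limits on $\Lambda$, because the nonempty compact subsets of $[0,1]^J$ form a compact space in the Hausdorff metric. Also $V_f(s,\cdot)\in\mathcal V$ by (2). In both cases, then, $\mathcal T$ maps a complete space to itself. By (3) it is a $\gamma$-contraction in the supremum norm, so it has a unique fixed point.

Now draw a state from $d_0$ or from any $P(\cdot|s,a)$, and then an action from the maximizer in (3). By Assumption 1, the resulting law lies in $\mathcal N$. This proves both displayed inequalities of the proposition. They imply
$$\|f-\mathcal Tf\|\le2\|f-Q\|.\tag{4}$$

**The fixed point dominates covered policies.** Let $W(s,\lambda)=\sup_{\pi\text{ covered}}\langle\lambda,u^\pi(s)\rangle$ and
$$f_W(s,a,\lambda)=(1-\gamma)\rho_\lambda(r(s,a))+\gamma\mathbb E_{s'}W(s',\lambda).$$
Both belong to $\mathcal V$ as functions of $\lambda$.

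Fix a covered $\pi$ and condition on its first signal. Let $p$ be its first distribution, and let $\pi'$ be its continuation after $(a,b,s')$. Put
$$z(a,b)=(1-\gamma)\rho(r(s,b))+\gamma\mathbb E_{s'\sim P(\cdot|s,b)}u^{\pi'}(s').$$
Each $\pi'$ is covered, so $(p,z)$ is a plan for $f_W$. A best deviation consists of a first-round swap followed by best deviations against the continuations. Hence $u^\pi(s)$ is the average of $G(p,z)$ over the signal.

It follows that $W\le V_{f_W}$, and so $f_W\le\mathcal Tf_W$. The map $f\mapsto V_f$ is monotone, so iterating $\mathcal T$ gives $f_W\le Q^{\rm med}$. Therefore
$$W\le V_{Q^{\rm med}}.\tag{5}$$

## Appendix B Proofs for Section 4

### B.1 The tournament

**Lemma 8.** *In the setting of Theorem 2 or Theorem 3, $\|\hat f-Q\|\le\varepsilon_n$ with probability at least $1-\delta$.*

*Proof.* We may assume $\kappa\le1/4$, since otherwise $\varepsilon_n>1$. For a test $\chi=\chi_{fg\ell}$, write $B_\chi=\mathbb E\chi+1/C$.

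Both $Y=\chi$ and $Y=\chi X_{fg}$ satisfy $|Y|\le1$ and $\mathbb EY^2\le\mathbb E\chi$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all these variables satisfy
$$|\widehat{\mathbb E}Y-\mathbb EY|\le\kappa\sqrt{2\mathbb E\chi/C}+\frac{4\kappa^2}{3C}\le2\kappa B_\chi.$$
In particular, each denominator in Algorithm 1 lies in $[B_\chi/2,\,3B_\chi/2]$.

Let $g\in\mathcal F$ satisfy $\|g-Q\|\le\varepsilon_{\mathcal F}$. For any test, the measure $\chi d_D/B_\chi$ has mass at most one and density at most $C$ with respect to $d_D$. It is therefore dominated by a member of $\mathcal N$. By (4), $\mathbb E[\chi X_{gg'}]\le2\varepsilon_{\mathcal F}B_\chi$ for every rival $g'$. Thus
$$L(\hat f)\le L(g)\le4(\varepsilon_{\mathcal F}+\kappa).$$

Write $f=\hat f$. Every test of the pair $(f,g)$ now satisfies
$$\mathbb E[\chi X_{fg}]\le8(\varepsilon_{\mathcal F}+\kappa)B_\chi.$$
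This inequality is preserved by convex combinations of tests. As $\ell$ grows, $\mathbb E\chi_{fg\ell}$ decreases from one to zero. So some convex combination $\chi$ of two consecutive tests has mean $1/C$. The measure $\nu=C\chi d_D$ belongs to $\mathcal N$, and $\mathbb E_\nu X_{fg}\le16(\varepsilon_{\mathcal F}+\kappa)$.

By construction, $\nu$ puts the largest permitted mass on the largest values of $\lfloor ne_{fg}\rfloor$. Hence $\|f-g\|\le\mathbb E_\nu e_{fg}+1/n$. At the index $\theta_{fg}$,
$$e_{fg}=\sigma_{fg}\big[(f-\mathcal Tf)+(\mathcal Tf-\mathcal Tg)+(\mathcal Tg-g)\big].$$
The first signed term is the conditional mean of $X_{fg}$. Therefore
$$\|f-g\|\le16(\varepsilon_{\mathcal F}+\kappa)+\gamma\|f-g\|+2\varepsilon_{\mathcal F}+1/n.$$
Rearrange, use $1/n\le\kappa$, and add $\|g-Q\|$. ∎

### B.2 Proof of Theorem 2

Fix $i$, and write $f=\hat f(\cdot,\cdot,i)$ and $V=V_{\hat f}(\cdot,i)$. For any play, telescoping shows that player $i$'s return equals
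$$\mathbb EV(s_0)+\mathbb E\sum_t\gamma^t\big[f(s_t,b_t)-V(s_t)\big]-\mathbb E\sum_t\gamma^t(\hat f-\mathcal T\hat f)(s_t,b_t,i).\tag{6}$$
By Lemma 8 and (4), the last term has magnitude at most $2\varepsilon_n/(1-\gamma)$.

Let $p_s$ be the one-shot CE used at $s$, and put $\alpha(s)=\mathbb E_{a\sim p_s}f(s,a)-V(s)$. Obeying $p_s$ is at least as good as any fixed action, so $\alpha(s)\ge0$ by (1). Under obedience, the middle term of (6) is $\mathbb E\sum_t\gamma^t\alpha(s_t)$.

Now let player $i$ deviate, first disobeying in round $t^*\le\infty$. The event $\{t\le t^*\}$ is determined before round $t$'s recommendation. On this event the bracket in (6) has conditional mean at most $\alpha(s_t)$, because $p_{s_t}$ is a CE. For $t>t^*$ its conditional mean is at most zero, because the others play the minimizer in (1).

Couple the two runs so that their states agree through round $t^*$. Since $\alpha\ge0$, deviating cannot increase the middle term. The gain is therefore at most $4\varepsilon_n/(1-\gamma)$. ∎

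### B.3 Proof of Theorem 3

A *selector* of $h\in\mathcal V$ is a measurable map $g:\mathbb R_+^J\to K(h)$ with $\langle\lambda,g(\lambda)\rangle=h(\lambda)$.

**Lemma 9 (Keeping a promise without a model).** *Let $h\in\mathcal V$, $z\in K(h)$ and $0<\eta\le1/(m+1)$. Put $h_\eta(x)=\mathbb Eh(x+\eta U)$, and let $x$ minimize $h_\eta(x)-\langle x,z\rangle$ over $\Lambda$. Suppose $h'\in\mathcal V$ satisfies $\max_\Lambda|h-h'|\le e$. Then every selector $g'$ of $h'$ satisfies*
$$\mathbb Eg'(x+\eta U)\ge z-\big(\eta(m+1)+4e/\eta\big)\mathbf 1.$$

*Proof.* Let $g$ be a selector of $h$. Its values are subgradients of the convex function $h$. Integrating along coordinate $j$ gives
$$\mathbb Eg_j(x+\eta U)=\frac{\mathbb E\big[h(x+\eta U^{j\to1})-h(x+\eta U^{j\to0})\big]}{\eta}=\partial_jh_\eta(x),\tag{7}$$
where $U^{j\to v}$ is $U$ with coordinate $j$ set to $v$. The middle expression is continuous in $x$, so $h_\eta$ is continuously differentiable.

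First-order optimality toward vertex $j$ of $\Lambda$ gives
$$\partial_jh_\eta(x)-z_j\ge\langle x,\nabla h_\eta(x)-z\rangle.$$
Since $h$ is nondecreasing and $z\in K(h)$,
$$\langle x,\nabla h_\eta(x)\rangle=\mathbb E\big[h(x+\eta U)-\eta\langle U,g(x+\eta U)\rangle\big]\ge\langle x,z\rangle-\eta(m+1).$$
Thus $\mathbb Eg_j(x+\eta U)\ge z_j-\eta(m+1)$.

Identity (7) also holds for $h'$ and $g'$. Every argument appearing in it has $\ell_1$ norm at most two. By homogeneity, $h$ and $h'$ differ there by at most $2e$. Hence $|\mathbb Eg_j-\mathbb Eg'_j|\le4e/\eta$. ∎

*Proof of Theorem 3.* We may assume $(m+1)\varepsilon_n\le1$, since otherwise $\Delta_n>1$. Then $\eta\le1/(m+1)$. Write $f=\hat f$, and let $G(s,\lambda)$ be the vector of the plan that Algorithm 2 chooses at $(s,\lambda)$. By (2), $G(s,\cdot)$ is a selector of $V_f(s,\cdot)$. Consequently
$$\lambda\mapsto(1-\gamma)\rho(r(s,b))+\gamma\mathbb E_{s'\sim P(\cdot|s,b)}G(s',\lambda)$$
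is a selector of $(\mathcal Tf)(s,b,\cdot)$.

Fix $j\in J$. If $j=0$, let everyone obey. Otherwise let player $j$ use any deviation rule. Given the past and her private randomness, $b_t=\phi(a_t)$ for some $\phi\in\Phi_j$. Hence $\mathbb EG_j(s_t,\lambda^t)\le\mathbb Ez_j(a_t,b_t)$.

Apply Lemma 9 with $h=f(s_t,b_t,\cdot)$ and $h'=(\mathcal Tf)(s_t,b_t,\cdot)$. The noise $U^t$ is independent of the next state, and the law of $(s_t,b_t)$ lies in $\mathcal N$. Therefore
$$\mathbb EG_j(s_t,\lambda^t)\le(1-\gamma)\mathbb E\,\rho(r(s_t,b_t))_j+\gamma\mathbb EG_j(s_{t+1},\lambda^{t+1})+\eta(m+1)+\frac{4\|f-\mathcal Tf\|}{\eta}.$$
Multiply by $\gamma^t$, sum over $t$, and take the infimum over deviation rules:
$$u_j^{\hat\pi_\lambda}\ge\mathbb EG_j(s_0,\lambda)-\frac{\eta(m+1)+4\|f-\mathcal Tf\|/\eta}{1-\gamma}.\tag{8}$$

By Lemma 8 and (4), the error in (8) is at most $9\sqrt{(m+1)\varepsilon_n}/(1-\gamma)$. By the second inequality of Proposition 1 and by (5), every covered $\pi$ satisfies
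$$\mathbb E\langle\lambda,G(s_0,\lambda)\rangle=\mathbb EV_f(s_0,\lambda)\ge\langle\lambda,u^\pi\rangle-\varepsilon_n.$$
Together these prove the first claim.

For any $\beta\in[0,1]$, $\omega\in\Delta([m])$ and policy $\pi$,
$$\big\langle(m,1-\beta\omega_1,\dots,1-\beta\omega_m),u^\pi\big\rangle=m-\beta+\beta\sum_i\omega_iV_i^\pi-\sum_i(1-\beta\omega_i)\mathrm{Gap}_i(\pi).\tag{9}$$
This weight vector has total mass at most $2m$. Taking $\beta=0$ proves the second claim. ∎

*Completion of Proposition 1.* Run Algorithm 2 from any state with $Q^{\rm med}$ in place of $\hat f$ and any small $\eta$. The Bellman residual vanishes everywhere. Letting $\eta\to0$ in (8) gives $W\ge V_{Q^{\rm med}}$. ∎

### B.4 Proof of Corollary 4

Part (a) follows by solving $2m\Delta_n\le\varepsilon$. For (b), apply Theorem 3 and (9) to a covered CE $\pi$:
$$\beta\sum_i\omega_i\big(V_i^\pi-V_i^{\hat\pi_\lambda}\big)+\sum_i(1-\beta\omega_i)\mathrm{Gap}_i(\hat\pi_\lambda)\le2\beta^2.$$
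The gaps are nonnegative, which gives the welfare bound. The first term is at least $-\beta$, and $1-\beta\omega_i\ge1/2$. So the gap is at most $4\beta^2+2\beta\le4\beta$. ∎

## Appendix C Proofs for Section 5

### C.1 Common setup

Each game starts at a uniformly random *context* $x\in[N]$. It ends in some round $t\le2$ by moving to an absorbing state with zero reward. We describe endings by payoffs $v\in[-1,1]$, implemented as rewards $\gamma^{2-t}(1+v)/2$. All other rewards are zero. A payoff $v$ thus gives return $(1+v)/16$.

The contexts form one block of states, and every other state is its own block. The distribution $d_S$ picks a uniform block and then a uniform state within it. No transition leads to a context, so Assumption 1 holds with $C_S$ equal to the number of blocks.

We draw the game at random and bound the average gap, which implies the bound for some fixed game. Each context has an independent fair bit $\xi_x$. A context is *fresh* if it does not appear in the data.

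**The lottery.** Theorems 5 and 7 also use a uniform index $w\in\{1,2\}$. The lottery at $x$ leads to a state $y\in\{0,1\}^2$, where $y_w$ is a new fair coin and $y_{3-w}=\xi_x$. We use two facts.

- **(L1)** Averaged over $\xi_x$, a single draw of $y$ is uniform for either value of $w$. So if no context is sampled twice, the lottery outcomes reveal nothing about $w$ or the fresh bits.
- **(L2)** Given $\xi_x=\xi$ and averaged over $w$, the state is $(\xi,\xi)$ with probability $1/2$. Each of $01$ and $10$ has probability $1/4$.

### C.2 Proof of Theorem 5

**The game.** At a context, both players simultaneously choose *quit* or *pass*.

- If player 1 quits, the payoffs are $(3/8,1/2)$. If only player 2 quits, they are $(1/2,3/8)$. If both pass, the lottery is drawn.
- State $00$ pays $(0,1)$, and state $11$ pays $(1,0)$.
- At $y\in\{01,10\}$, player 1 can *yield*, which pays $(0,1)$, or *claim*, which leads to a state $y'$.
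- At $y'$, player 2 can *grant*, which pays $(1,0)$, or *refuse*, which pays $(-1,0)$. Her *safe* action is to grant if $y_w=1$ and to refuse otherwise. The other action changes her payoff to $-1$ with probability $1/N$.

There are eight blocks. We take $d_A$ uniform.

**The equilibrium.** By backward induction, player 2 takes the safe action, and player 1 claims exactly when $y_w=1$. Every state $y$ is then worth $(y_w,1-y_w)$, so the lottery is worth $(1/2,1/2)$. At a context, passing is strictly dominant for player 1, and it is player 2's strict best reply. The equilibrium is unique, and it and its Q-functions depend only on $w$.

**The data.** Attach to each sample an independent penalty coin with bias $1/N$. With probability at least $1-n^2/N$, no context repeats and no penalty coin comes up. Condition on this event, on the data and on the learner's output. By (L1), $w$ and the fresh bits remain independent and uniform.

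**The deviations.** Fix a fresh context. Under obedience, let

- $p_1$ be the probability that player 1 quits;
- $p_2$ be the probability that only player 2 quits;
- $p_0$ be the probability that both pass.

Let $q_y$ be the probability of a claim given that both pass and $y$ is drawn, and put $q=(q_{01}+q_{10})/4$. By (L2), given that both pass, player 1 earns at most $q$ if $\xi_x=0$, and at most $1/2+q$ if $\xi_x=1$. Player 2 earns at most $1/2-q$ if $\xi_x=1$.

The following deviations ignore all recommendations. Gains are averaged over $w$.

| Player | $\xi_x$ | Deviation | Gain is at least |
|---|---|---|---|
| 1 | 0 | quit | $-p_2/8+p_0(3/8-q)$ |
| 1 | 1 | pass, then yield | $p_1/8-p_0q$ |
| 2 | 0 | pass, then play safe | $p_2/8$ |
| 2 | 1 | quit | $p_0(q-1/8)$ |

The second row holds because this deviation earns $1/2$ whatever player 2 does. In the third row, a lottery that she enters by disobeying is worth at least $1/2$ to her. If both were told to pass, the play is unchanged until her last move, where the safe action loses nothing.

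The first two rows plus twice the last two sum to $(p_0+p_1+p_2)/8=1/8$. So player 1's expected gain plus twice player 2's is at least $1/16$ at each fresh context. It is at least $-6$ at the remaining contexts, whose fraction is at most $1/400$. Its average therefore exceeds $1/25$. Dividing by $3$, and by the payoff scale $16$, gives a conditional expected CCE gap of at least $1/1200$. ∎

### C.3 Proof of Proposition 6

At a context, each player chooses 1 or 2. Different choices pay $(0,1)$, and $(2,2)$ pays $(1,1/2)$. The pair $(1,1)$ leads to the state $\xi_x\in\{0,1\}$. At state $\xi$, player 2 chooses between the payoffs $((1+\xi)/2,1/2)$ and $(1/2,0)$. We take $d_A$ uniform. Both players' threat payoffs equal $1/2$ at both of these states, so $Q^{\rm thr}$ does not depend on the bits.

At a given context, a product or stationary policy is described by a distribution $p$ on the four joint actions and the probabilities $q_0,q_1$ of player 2's first option. Suppose that both players have gap zero there for the bit $\xi$.

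For any $q_\xi$, player 1 strictly prefers to match and player 2 strictly prefers to mismatch. Such a $2\times2$ game has a unique CE, namely its fully mixed Nash equilibrium. State $\xi$ is therefore reached, which forces $q_\xi=1$. Player 1's indifference then forces player 2 to choose action 1 with probability $2/(3+\xi)$.

So no triple $(p,q_0,q_1)$ has zero gaps for both bits. The sum of the gaps over players and bits is continuous on a compact set, and hence is at least a universal positive constant. At least half of the contexts are fresh, and their bits are independent of the output. Deviations can be chosen separately at each context, so averaging proves the claim. ∎

### C.4 Proof of Theorem 7

**The game.** There are $k=m-1$ *partners* and a *judge* whose payoff is always zero. Put $\tau=M^{-1/(k-1)}/8$. We describe partner $i$'s payoff by a score in $[0,k]$. The payoff is the score multiplied by $e^{-t_i}/k$, where $t\in[0,1]^k$ is chosen below. Let $\zeta$ be an additional fair bit.

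At a context, each partner chooses *in* or *out*.

- If all are in, the lottery is drawn.
- If exactly one is out, every partner scores $1$.
- If at least two are out, those who are in score $1$ and those who are out score $2\zeta$.

At state $y$ only the judge moves. With $\mathbf e_i$ the unit vectors, the judge's options give these score vectors:

- *fixed options:* $0$ and $(k-\tau)\mathbf e_i$ for $i\in[k]$;
- *variable options:* $\mathbf 1+(y_b-\frac12)(\mathbf e_1-\mathbf e_2)$ for $b\in\{1,2\}$.

At contexts, $d_A$ is uniform on the $k+1$ profiles with at most one partner out. At $y$ it is uniform on the $k+3$ options. There are six blocks, and we take $C_A=k+3$.

Let all partners choose in, and let the judge take variable option $w$. This policy is covered. Each partner expects score $1$, so it is a subgame-perfect equilibrium. Its Q-functions do not depend on the bits $\xi_x$. Neither does $Q^{\rm thr}$, because the judge can give every partner score zero.

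**Hiding the bits at the prescribed weights.** Put $\alpha_i=e^{-t_i}(\lambda_0/m-\lambda_i)$. At $y$ the partners have no choice and the judge is indifferent. By Proposition 1, $V_{Q^{\rm med}}(y,\lambda)$ therefore depends on $y$ only through the largest value of $\langle\alpha,v\rangle$ over the options $v$.

If $\max_i\alpha_i\le0$, the zero option is best. Otherwise, note that a variable option has sum $k$ and entries at least $1/2$. Its value is thus at most
$$k\max_i\alpha_i-\tfrac12\big(\max_i\alpha_i-\min_i\alpha_i\big).$$
It can beat all fixed options only if $\min_i\alpha_i>(1-2\tau)\max_i\alpha_i$. This requires all $\alpha_i>0$ and $|\log(\alpha_i/\alpha_1)|\le3\tau$ for every $i$.

For uniform $t$, that event has probability at most $(6\tau)^{k-1}<1/M$. Fix a $t$ for which it occurs at none of the $M$ weights. At those weights $V_{Q^{\rm med}}(y,\lambda)$ does not depend on $y$, so $Q^{\rm med}$ does not depend on the bits $\xi_x$. The four values of $(w,\zeta)$ give the four candidates.

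**The deviations.** Condition on no context repeating, on the data and on the output. By (L1), and because $\zeta$ is never observed, $w$, $\zeta$ and the fresh bits remain independent and uniform.

Fix a fresh context. Let $p_{\rm in}$, $p_{\rm out}$ and $p_{\rm mix}$ be the probabilities that all, none, or some but not all partners are told in. Given that all are told in and obey, define two quantities:

- $q$ is the probability of a fixed option, averaged over the four states $y$;
- $v_{i,\xi}$ is partner $i$'s expected score when $\xi_x=\xi$, averaged over $w$.

If $\zeta=1$ and $\xi_x=\xi$, swapping in to out gains partner $i$
$$\Pr(i\text{ is told in and another partner is told out})+p_{\rm in}(1-v_{i,\xi}).\tag{10}$$
If $\zeta=0$, swapping out to in gains partner 1 at least $p_{\rm out}-p_{\rm mix}$. Let $\Gamma$ be the largest of all these quantities.

Fixed options have total score at most $k-\tau$. Summing (10) over $i$ and averaging over $\xi$ therefore gives
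$$p_{\rm mix}+\tau p_{\rm in}q\le k\Gamma.$$
If only variable options were used, (L2) would give $v_{1,0}+v_{2,1}=3/2$. Fixed options add at most $2kq$ to this sum. So (10) also gives
$$p_{\rm in}(1/2-2kq)\le2\Gamma.$$
Finally, $p_{\rm out}\le p_{\rm mix}+\Gamma$. Combining the three inequalities,
$$1=p_{\rm in}+p_{\rm mix}+p_{\rm out}\le\big(5+2k+4k^2/\tau\big)\Gamma\le5k^2\Gamma/\tau.$$

At each fresh context, let the partner attaining $\Gamma$ use the corresponding swap when $(\xi_x,\zeta)$ has the required value. This happens with probability at least $1/4$. In all other cases the partners obey. The expected total gain in score is then at least $\tau/(20k^2)$ per fresh context.

Passing from scores to returns costs a factor of at most $16ek$. Passing from the sum of the gaps to their maximum costs a factor of $k$. The expected gap is therefore $\Omega(\tau/k^4)=\Omega(m^{-4}M^{-1/(m-2)})$. ∎
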